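# Monte Carlo maximization of likelihood: An elementary proof of the uniform deviation bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Younes's analysis of the Geyer–Thompson algorithm rests on a deviation bound for the Monte Carlo gradient of the log-likelihood, uniform over a ball of parameters. His proof uses Talagrand's concentration inequality and Dudley's entropy bound. We give a short proof that needs only the exponential series and the inequalities of Hölder, Jensen and Markov. The resulting bound is stronger, has explicit constants, and is independent of the dimension in the Euclidean case.

**Keywords** Deviation inequalities, exponential families, importance sampling, Monte Carlo maximum likelihood

## 1 Introduction

This note concerns the main estimate, theorem 1, of Younes's study [10] of Monte Carlo maximum likelihood. Given a finite set $\Omega$ and a nonconstant statistic $H:\Omega\to\mathbb R^d$, consider the distributions

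$$\pi_\theta(x)=Z_\theta^{-1}e^{-\langle\theta,H(x)\rangle},\qquad \theta\in\mathbb R^d .$$

When $Z_\theta$ cannot be computed, Geyer and Thompson [4] estimate the log-likelihood from a sample of some $\pi_\psi$, maximize the estimate near $\psi$, and repeat. Younes's theorem says that, outside an event of exponentially small probability, the estimated gradient is accurate on a whole ball around $\psi$.

The difficulty is the supremum over the ball. In [10], each coordinate of the error is reduced to two empirical processes. Their expected suprema are bounded through a Lipschitz estimate, Hoeffding's inequality, covering numbers and Dudley's theorem, and their fluctuations through Talagrand's theorem. We remove the supremum before any probability is used: the error is at most a constant times a fixed average of the errors of the empirical moments. It then suffices to control sums of independent bounded terms.

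The ingredients have precedents. Power series are used to bound a nonlinear class of functions by a Hilbert norm in kernel methods, for instance in [9]. The closest work concerns softmax attention, which is also a ratio of exponentially weighted sums. Liberty, Andoni and Kleiner [7] center the data and expand in tensor powers to construct small approximating subsets, and our lemma 1 uses the same device. See also [6], and [2], where uniform subsampling serves as a preliminary step. For independent sub-Gaussian samples, Bohbot, Letrouit, Peyré and Vialard [1] bound the denominator by Jensen's inequality, as we do, but handle the supremum by chaining. Lemma 2 is a known inequality (Pinelis [8]; see also [5]), which we prove in full. Our contribution is to assemble these ideas into a complete proof of Younes's bound, with no loss in any parameter.

Section 2 sets the notation, and sections 3 and 4 contain the whole proof. Section 5 derives the recurrence result of [10], and section 6 explains the conventions in the statement. As in Younes's theorem 1, samples are independent throughout.

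## 2 Algorithm

Let $x_0\in\Omega$ be the observation, $H_0=H(x_0)$ and $f(\theta)=\log\pi_\theta(x_0)$. The function $f$ is concave and nonpositive, and $f'(\theta)=E_\theta H-H_0$, where $E_\theta$ denotes expectation under $\pi_\theta$. From independent samples $X_1,\dots,X_k$ of $\pi_\psi$ one forms

$$\hat f_{\psi,k}(\theta)=-\langle\theta,H_0\rangle-\log Z_\psi-\log\frac1k\sum_{p=1}^k e^{-\langle\theta-\psi,H(X_p)\rangle}.$$

At step $n$, the algorithm draws a fresh sample with $\psi=\theta_n$. It takes for $\theta_{n+1}$ a maximizer of $\hat f_{\psi,k}$ on the ball of radius $a$ around $\psi$, ties being broken by a fixed rule.

We measure statistics and gradients with a norm $\|\cdot\|$, and parameters with the dual norm $\|\cdot\|_*$. Put

$$|H|=\max_{x,y\in\Omega}\|H(x)-H(y)\|,\qquad S=\sup_{\|\theta-\psi\|_*\le a}\|\hat f'_{\psi,k}(\theta)-f'(\theta)\|.$$

Two definitions of $|H|$ occur in [10], and we treat both (see section 6).

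- **(E)** Both norms are Euclidean, and $|H|$ is the diameter of $H(\Omega)$. This is the case needed for the algorithm.
- **(M)** $\|\cdot\|$ is the maximum norm, $\|\cdot\|_*$ is the $\ell^1$ norm, and $|H|$ is the largest oscillation of a coordinate of $H$.

## 3 Deterministic bounds

Set $r=a|H|$ and $Y=(E_\psi H-H)/|H|$, so that $E_\psi Y=0$ and $\|Y\|\le1$. For a scalar or vector function $G$ on $\Omega$, write

$$\hat E\,G=\frac1k\sum_{p=1}^kG(X_p),\qquad \nu(G)=\hat E\,G-E_\psi G .$$

Let $Y^{\otimes j}$ be the vector of the $d^j$ products $Y_{i_1}\cdots Y_{i_j}$, with $Y^{\otimes0}=1$. We measure it with the same kind of norm as $Y$. Recall that the $\ell^1$, Euclidean and maximum norms are each multiplicative under $\otimes$. The error of the $j$th empirical moment is

$$\Delta_j=\|\nu(Y^{\otimes j})\|.$$

In particular $\Delta_0=0$.

**Lemma 1** *For every sample, $S\le 2|H|e^r\,\bar\Delta$, where $\bar\Delta$ is the convex combination*

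$$\bar\Delta=\sum_{j\ge0}e^{-r}\frac{r^j}{j!}\,\frac{\Delta_j+\Delta_{j+1}}2 .$$

*Proof:* Fix $\theta$ in the ball and let $u=|H|(\theta-\psi)$, so that $\|u\|_*\le r$. Put

$$W=e^{\langle u,Y\rangle},\qquad m=\frac{E_\psi(YW)}{E_\psi W},\qquad \hat m=\frac{\hat E(YW)}{\hat E\,W}.$$

Since $W$ is proportional to $e^{-\langle\theta-\psi,H\rangle}$, we have $\hat f'_{\psi,k}(\theta)-f'(\theta)=|H|(m-\hat m)$. The definitions of $m$ and $\hat m$ give

$$(\hat m-m)\,E_\psi W=\nu(YW)-\hat m\,\nu(W).$$

Here $E_\psi W\ge1$ by Jensen's inequality, and $\|\hat m\|\le1$ because $\hat m$ is an average of values of $Y$. Hence

$$\|\hat m-m\|\le\|\nu(YW)\|+|\nu(W)|.$$

Expand $W=\sum_j\langle u^{\otimes j},Y^{\otimes j}\rangle/j!$. For $\|w\|_*\le1$, Hölder's inequality gives

$$\langle w,\nu(YW)\rangle=\sum_{j\ge0}\frac{\langle w\otimes u^{\otimes j},\,\nu(Y^{\otimes(j+1)})\rangle}{j!}\le\sum_{j\ge0}\frac{r^j}{j!}\Delta_{j+1},$$

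which bounds $\|\nu(YW)\|$. Likewise $|\nu(W)|\le\sum_j r^j\Delta_j/j!$. Neither bound depends on $\theta$. $\square$

## 4 Stochastic bounds

**Theorem 1** *For all $\psi\in\mathbb R^d$, $a>0$, $\eta>0$ and $k\ge1$,*

$$P(S>\eta)\le C\exp\left(-\frac{k\eta^2}{32\,|H|^2e^{2a|H|}}\right),\tag{1}$$

*with $C=2$ in case (E) and $C=3d$ in case (M). In particular, in both cases,*

$$P(S>\eta)\le6d\exp\left[-\frac1K\,\frac{(k\eta-v\sqrt k)^+}{b}\log\left(1+\frac{(k\eta-v\sqrt k)^+}{kb}\right)\right],\tag{2}$$

*where $b=e^{a|H|}(|H|+\eta)+\eta$ and $v=2K''\sqrt d\,|H|(|H|+\eta)e^{a|H|}$, with $K=32$ and any $K''\ge0$.*

Inequality (2) is Younes's theorem, in which $K$ and $K''$ are unspecified universal constants. Since $K''=0$ is allowed, the term $v\sqrt k$ can be dropped altogether.

### 4.1 Deviation inequalities

Each case uses one of the next two lemmas: lemma 2 for (E) and lemma 3 for (M).

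**Lemma 2** *Let $\xi_1,\dots,\xi_k$ be independent centered random vectors in the unit ball of a Euclidean space. For $t>0$,*

$$E\cosh\big(t\|\xi_1+\dots+\xi_k\|\big)\le e^{kt^2/2}.$$

*Proof:* The function $z\mapsto\cosh(t\sqrt z)$ is a power series with nonnegative coefficients, so it is increasing and convex on $[0,\infty)$. For a fixed vector $s$ of norm $\rho$,

$$\|s+\xi_p\|^2\le\rho^2+1+2\langle s,\xi_p\rangle .$$

The right-hand side lies in $[(\rho-1)^2,(\rho+1)^2]$, and its mean is the midpoint of this interval. Bounding the convex function by its chord, we get

$$E\cosh(t\|s+\xi_p\|)\le\frac{\cosh(t(\rho-1))+\cosh(t(\rho+1))}2=\cosh(t\|s\|)\cosh t .$$

By independence and induction, the expectation in the lemma is at most $(\cosh t)^k\le e^{kt^2/2}$. $\square$

**Lemma 3** *In case (M), for $j\ge1$ and $t>0$,*

$$P\big(\Delta_j>\tfrac32t(1+jt)\big)\le2\big(de^{-kt^2/2}\big)^j .$$

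*Proof:* We follow Bernstein's method. Fix a coordinate $i$ and let $\sigma^2=E_\psi Y_i^2$. Since $Y_i$ is centered and has oscillation at most $1$, each of its values $y$ satisfies $y^2+\sigma^2=E_\psi(y-Y_i)^2\le1$. Therefore

$$E_\psi Y_i^{2j}\le\sigma^2(1-\sigma^2)^{j-1}\le1/j,$$

the last step because $j\sigma^2(1-\sigma^2)^{j-1}$ is a binomial probability. By Hölder's inequality, each entry $G=Y_{i_1}\cdots Y_{i_j}$ of $Y^{\otimes j}$ then satisfies $E_\psi G^2\le1/j$. Also $|G|\le1$.

Let $\lambda=jt/(1+jt)$, which is at most $\min(1,jt)$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain $E_\psi e^{\pm\lambda G}\le\exp(\pm\lambda E_\psi G+\lambda^2/j)$. Independence and Markov's inequality give

$$P\big(|\nu(G)|>\tfrac32t(1+jt)\big)\le2\exp\big(k\lambda^2/j-\tfrac32kjt^2\big)\le2e^{-kjt^2/2}.$$

Summing over the $d^j$ entries proves the lemma. $\square$

### 4.2 Proof of theorem 1

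Let $t=\eta/(4|H|e^r)$, so that the right-hand side of (1) is $Ce^{-kt^2/2}$. By lemma 1, $S>\eta$ implies $\bar\Delta>2t$.

*Case (E).* Lemma 2, applied to $\xi_p=\frac12\big(Y^{\otimes j}(X_p)-E_\psi Y^{\otimes j}\big)$, gives $E\cosh(kt\Delta_j/2)\le e^{kt^2/2}$ for every $j$. By convexity of $\cosh$, the same bound holds with $\bar\Delta$ in place of $\Delta_j$. Markov's inequality yields

$$P(\bar\Delta>2t)\le\frac{e^{kt^2/2}}{\cosh(kt^2)}\le2e^{-kt^2/2}.$$

*Case (M).* Let $q=de^{-kt^2/2}$. We may assume $q\le1/3$, since otherwise (1) is trivial. The error in the gradient is a difference of two averages of values of $H$, so $S\le|H|$. We may therefore also assume $\eta\le|H|$, that is, $t\le e^{-r}/4$.

By lemma 3, outside an event of probability at most $2\sum_{j\ge1}q^j\le3q$, we have $\Delta_j\le\frac32t(1+jt)$ for all $j$. The Poisson weights $e^{-r}r^j/j!$ have mean $r$, and $r+\frac12\le e^r$. So, outside that event,

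$$\bar\Delta\le\tfrac32t\big(1+(r+\tfrac12)t\big)\le\tfrac{15}8t<2t .$$

This proves (1) in both cases.

To deduce (2), let $s=(k\eta-v\sqrt k)^+$. Since $0\le s\le k\eta$ and $b\ge|H|e^{a|H|}$,

$$\frac sb\log\Big(1+\frac s{kb}\Big)\le\frac{s^2}{kb^2}\le\frac{k\eta^2}{|H|^2e^{2a|H|}} .$$

As $C\le6d$, (2) follows from (1). $\square$

## 5 Return times

Younes applies his theorem to show that the algorithm keeps returning to a neighborhood $V$ of the maximizer of $f$ ([10], proposition 1). Lemma 1 and Foster's drift argument [3] give this directly, with an explicit sample size. We work in case (E), with $a$ and $k$ fixed.

**Proposition 1** *Let $V\subset\mathbb R^d$ and $g>0$ be such that $\|f'(\theta)\|\ge g$ whenever $\theta$ is within distance $a$ of a point outside $V$. If $k\ge64|H|^2e^{2a|H|}/g^2$, then $\tau=\inf\{n\ge0:\theta_n\in V\}$ satisfies $E\tau\le2|f(\theta_0)|/(ag)$, and almost surely $\theta_n\in V$ infinitely often.*

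*Proof:* By independence, $E\Delta_j^2\le1/k$. Lemma 1 then gives $ES\le2|H|e^r/\sqrt k\le g/4$ for every $\psi$.

Suppose $\psi=\theta_n\notin V$, and let $\bar\theta$ maximize $f$ on the ball of radius $a$ around $\psi$. Since $f'(\bar\theta)\ne0$, we have $\bar\theta-\psi=af'(\bar\theta)/\|f'(\bar\theta)\|$. By concavity,

$$f(\bar\theta)-f(\psi)\ge\langle f'(\bar\theta),\bar\theta-\psi\rangle\ge ag .$$

On the ball, $f-\hat f_{\psi,k}$ is $S$-Lipschitz and $\theta_{n+1}$ maximizes $\hat f_{\psi,k}$. Hence $f(\theta_{n+1})\ge f(\bar\theta)-2aS$.

Thus each step taken from outside $V$ increases $f$ by at least $ag/2$ in conditional expectation. Summing over the steps and using $f\le0$,

$$\frac{ag}2\,E(\tau\wedge n)\le Ef(\theta_{\tau\wedge n})-f(\theta_0)\le|f(\theta_0)|.$$

Letting $n\to\infty$ gives the first claim. It holds for every starting point, so the second follows from the Markov property. $\square$

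## 6 Remarks on the statement

The positive parts in (2) are omitted in the statement of theorem 1 of [10], and are written out when the bound is used in section 6 of that paper. For $K''=0$ they make no difference.

In [10], all norms are denoted by the same symbol. In its corollary 1, $|H|$ is the diameter of $H(\Omega)$ and the geometry is Euclidean, which is our case (E). After its theorem 1, $|H|$ is the largest oscillation of a coordinate. The proof there takes a union bound over coordinates at the same level $\eta$, and bounds $|\langle\theta-\psi,H(x)-E_\theta H\rangle|$ by $|\theta-\psi|\,|H|$. These two steps correspond to the norms of case (M).

The two conventions cannot be mixed: with a Euclidean ball of parameters and the coordinatewise $|H|$, inequality (2) fails for every choice of $K$ and $K''$. To see this, write $\mathbf 1=(1,\dots,1)$ and take

$$\Omega=\{0,e_1,\dots,e_d,x_0,\mathbf 1\}\subset\mathbb R^d,\qquad x_0=\frac{\mathbf 1}{d+1},\qquad H(x)=x .$$

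Each coordinate has oscillation $1$. Let $\psi=\mathbf 1/\sqrt d$, $\theta=-\psi$, $a=2$, $\eta=1/2$ and $k=d^2$, and let $d\to\infty$.

Since $\pi_\psi(\mathbf 1)\le e^{-\sqrt d}$, the sample misses $\mathbf 1$ with probability tending to $1$. Every weighted average of the sample then has a coordinate at most $1/d$. On the other hand, every coordinate of $E_\theta H$ is at least $\pi_\theta(\mathbf 1)\ge1-(d+2)e^{1-\sqrt d}$. So the error at $\theta$ exceeds $\eta$, in either norm, with probability tending to $1$. Yet $b$ is constant and $v\sqrt k=O(d^{3/2})$, so the right-hand side of (2) tends to $0$.
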